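\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Sample Complexity of Noiseless Sparse Recovery\\ under Covariance Forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how many noiseless observations are needed to recover a $\chi$-sparse vector of $\bR^n$ with probability $1-\beta$ from bounded, dependent regressors. We use the forgetting condition of Fort, Juditsky and Liang: conditional second moments approach a matrix $\Sigma\succeq\varkappa I$ at a rate $\rho_s$, up to a square-integrable random factor. Put $K=\chi/\varkappa$, and let $\varkappa,\beta\le1/16$ and $64\le K\le\sqrt n$. For $\rho_s=e^{-s/s_*}$, $s_*\ge1$, the minimax sample size is of order $s_*K\ln(K/\beta)\ln(n/\beta)$, so no method converges linearly in the worst case. For $\rho_s=s^{-a}$, $a\ne1/2$, and $\beta\ge1/n$, it is of order $\beta^{-1/(2a)}K^{\max\{1+1/(2a),1/a\}}\ln n$, while the known bound for multistage mirror descent has exponent $1+1/a$. For any nonincreasing rate and $\beta\ge1/n$, it is determined by a truncated sum of the $\rho_s^2$, up to a factor $\ln\ln K$ and a constant rescaling of $K$ and $\beta$. Basis pursuit attains the upper bounds. We also treat random factors with higher moments.
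\end{abstract}

\section{Introduction}
This paper deals with the recovery of a vector $x_*\in\bR^n$ with at most $\chi$ nonzero entries from observations
\begin{equation}\label{model}
y_{t+1}=\la\phi_t,x_*\ra+\zeta_{t+1},\qquad t=0,\dots,T-1,
\end{equation}
where the regressors $\phi_t\in[-1,1]^n$ form a dependent sequence. Fort, Juditsky and Liang \cite{FJL} solve this problem by a multistage Stochastic Mirror Descent (SMD), called SMD-SR. Their hypothesis on the dependence concerns second moments only: given the past up to time $t$, the expectation of $\phi_{t+s}\phi_{t+s}^\top$ is entrywise within $\rho_sN_t$ of a matrix $\Sigma\succeq\varkappa I$, and the \emph{envelope} $N_t$ is bounded in $L^2$. The leading noise term of their bound does not involve $\rho_s$, but their preliminary phase does, and this phase is present even without noise. We ask how much of its cost is unavoidable.

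For independent, bounded and isotropic regressors, order $\chi\ln n$ observations suffice for basis pursuit \cite{CP}; the proof uses the golfing scheme of \cite{Gross}. Anisotropic versions, with additional logarithms or a condition number, are given in \cite{RZ,KG}. For time series, restricted eigenvalue bounds are known for Gaussian processes \cite{BM} and under geometric $\beta$-mixing \cite{WLT}. Under mixingale-type conditions, \cite{ASW} allows unbounded regressors, but controls the sample covariance entrywise at level $1/\chi$, which takes at least order $\chi^2$ observations. Lower bounds in which a mixing time divides the sample size appear in \cite{DAJJ,BJNNW}. To our knowledge, \cite{FJL} has the best upper bound under its own hypothesis, and we know of no published lower bound adapted to that hypothesis.

Our first result is a lower bound for all estimates and every nonincreasing rate $\rho_s$ (Theorem~\ref{th:low}). The second is a corresponding upper bound for basis pursuit without noise (Theorem~\ref{th:up}). To compare them with \cite{FJL}, let $K=\chi/\varkappa$, $\|x_*\|_1\le R$, and require $\bE\|\hat x-x_*\|_1^2\le\beta R^2$. Without noise, for $\varkappa,\beta\le1/16$ and $64\le K\le\sqrt n$, the sample sizes have the following orders. The last two rows assume $\beta\ge1/n$, and their constants depend on $a$.
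\begin{center}\small
\begin{tabular}{lll}
$\rho_s$ & bound for SMD-SR \cite{FJL} & minimax order\\ \hline
$e^{-s/s_*}$, $s_*\ge1$ & $s_*K\ln\frac{K\ln n}\beta\,\ln n\,\ln\frac1\beta$ & $s_*K\ln\frac K\beta\,\big(\ln n+\ln\frac1\beta\big)$\\[3pt]
$s^{-a}$, $a>\frac12$ & $\beta^{-\frac1{2a}}K^{1+\frac1a}(\ln n)^{1+\frac1{2a}}$ & $\beta^{-\frac1{2a}}K^{1+\frac1{2a}}\ln n$\\[3pt]
$s^{-a}$, $a<\frac12$ & the same & $\beta^{-\frac1{2a}}K^{\frac1a}\ln n$
\end{tabular}
\end{center}
Thus, under geometric forgetting, each of the logarithms of $K$, $n$ and $1/\beta$ is necessary, and so is the square of the last one, but one product can be replaced by a sum. Under polynomial forgetting, the power of $\beta$ is optimal and the power of $K$ is not. For general $\rho_s$, including $a=1/2$, and $\beta\ge1/n$, our bounds agree up to a factor $\ln\ln K$ and a constant rescaling of $K$ and $\beta$. We do not close this gap.

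Both theorems cover envelopes bounded in $L^p$, $2\le p\le\infty$. For $\rho_s=s^{-a}$ the optimal exponent of $K$ is then $\max\{1+1/(pa),1/a\}$. In contrast, the first stage of SMD-SR may need order $\chi^{1+1/(2a)}$ steps even with a constant envelope (Proposition~\ref{pr:smd}). We also give a one-stage version of the upper bound for noisy observations (Proposition~\ref{pr:noise}).

The proofs borrow three ideas. The lower bound uses signals that few measurements can see, as does the Dirac comb of \cite{CRT}, and makes informative measurements repeat, as in \cite{DAJJ,BJNNW}. The upper bound follows the minimizer of a strongly convex function over nested convex sets, a device from mistake bounds in online learning \cite{GLS,LL}. It then compares lags on a geometric scale, in the manner of \cite{McL,PU}.

\paragraph{Organization.} Section~\ref{sec:prob} states the assumptions, and Section~\ref{sec:main} gives the complexity bounds. Section~\ref{sec:appl} discusses single stages of multistage methods. The appendices contain the proofs.

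\paragraph{Notation.} For a matrix $Q$, $\|Q\|_\infty=\max_{ij}|Q_{ij}|$. We put $\|z\|_\Sigma^2=z^\top\Sigma z$. For a set $S$ of coordinates, $z_S$ is the restriction of $z$ to $S$ and $\one_S$ is the indicator vector. The letters $c,C$ and the signs $\lesssim,\asymp$ refer to positive absolute constants, unless stated otherwise. For $p=\infty$, every power $x^{1/p}$ equals $1$. Throughout, $n\ge3$, $q=1+1/\ln n$, and $q_*=1+\ln n$ is the conjugate exponent.

\section{Sparse Recovery Problem}\label{sec:prob}
Fix $p\in[2,\infty]$, $\varkappa\in(0,1]$, and a positive nonincreasing sequence $\{\rho_s,s\ge1\}$ tending to zero. Let $\bE_t$ denote conditional expectation with respect to a filtration $\{\F_t,t\ge0\}$. We assume the following.
\begin{description}
\item[D1] $\phi_t$ is $\F_t$-measurable and $\|\phi_t\|_\infty\le1$ for all $t\ge0$.
\item[D2] There are a deterministic $\Sigma\succeq\varkappa I$ and adapted $N_t\ge0$ with $\|N_t\|_{L^p}\le1$ such that
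\[
\big\|\bE_t[\phi_{t+s}\phi_{t+s}^\top]-\Sigma\big\|_\infty\le\rho_sN_t,\qquad t\ge0,\ s\ge1.
\]
\item[D3] $x_*$ is deterministic and has at most $\chi$ nonzero entries.
\end{description}
Letting $s\to\infty$ shows that $\|\Sigma\|_\infty\le1$. Except in Section~\ref{sec:noise}, $\zeta_t=0$.

The \emph{complexity} $T^*(\beta)$ is the least $T$ for which some estimate $\hat x$, possibly randomized, satisfies $\Prob(\hat x\ne x_*)\le\beta$ whenever D1--D3 hold. The \emph{$\upsilon$-complexity} is defined in the same way, with the requirement $\bE\|\hat x-x_*\|_1^2\le\upsilon^2$ for $\|x_*\|_1\le R$.

\paragraph{Remarks.} For $p=2$, D1 and D2 are Assumptions R2 and SR2 of \cite{FJL}, normalized and with a monotone rate. The lag $s=0$, included there, is covered by taking $\rho_0=2$ and the envelope $\max\{N_t,1\}$.

The regression model of \cite{FJL} has several output rows, and its filtration is generated by the noise. Our lower bound fits that convention too. The independent variables that drive the regressors can be coded into the noise, of arbitrarily small variance, of an extra row. The proof conditions on all of them.

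\paragraph{Effective memory.} For $K\ge1$ and $\beta\in(0,1]$, put $h_0=1$ and
\[
h_s=\min\big\{1,(K\rho_s^p/\beta)^{1/(p-1)}\big\},\qquad s\ge1,
\]
read as $\min\{1,\rho_s\}$ when $p=\infty$. Define
\begin{equation}\label{tau}
w_s=h_s\one\{h_s\ge1/K\},\qquad \tau(K,\beta)=\sum_{s\ge0}w_s .
\end{equation}
In the case $p=2$ of \cite{FJL}, this is
\[
\tau(K,\beta)=1+\sum_{s\ge1:\ \rho_s\ge\sqrt\beta/K}\min\{1,K\rho_s^2/\beta\}.
\]
The upper bound involves a slightly larger quantity. Let $m_l=\#\{s\ge0:w_s\ge4^{-l}\}$ for $l\ge1$, and
\[
\bar\tau=\Big(\sum_{l\ge1}2^{-l}\sqrt{m_l}\Big)^2,\qquad
\tau^+(K,\beta)=\begin{cases}\tau\,\big(1+\ln(\bar\tau/\tau)\big),&p=2,\\ \bar\tau,&p>2.\end{cases}
\]
By Lemma~\ref{lem:tau}, $\tau\le\tau^+\lesssim\tau\ln(2K)$ for all $p$, and $\tau^+\lesssim\tau\ln\ln(16K)$ for $p=2$.

\section{Complexity Bounds}\label{sec:main}
In this section and the next, $K=\chi/\varkappa$.

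\subsection{Lower bound}
\begin{theorem}\label{th:low}
Let $\varkappa\le1/16$, $n\ge2\chi$, $R>0$ and $0<16\beta\le\theta\le1$. There is a stationary sequence of regressors satisfying D1 and D2 with $\Sigma=\varkappa I$ for which the following holds. If
\begin{equation}\label{Tlow}
T\le\frac K{16}\,\tau\Big(\frac K{16},\theta\Big)\max\Big\{\Big\lfloor\log_2\frac n\chi\Big\rfloor,\ \log_2\frac\theta{8\beta}\Big\},
\end{equation}
then for every estimate $\hat x$ there is a $\chi$-sparse $x_*$ with $\|x_*\|_1=R$ such that
\[
\Prob\big(\|\hat x-x_*\|_1\ge R\big)\ge2\beta .
\]
The same statement holds for the event $\|\hat x-x_*\|_2\ge R/\sqrt{2\chi}$, with $\|x_*\|_2=R/\sqrt\chi$.
\end{theorem}

\paragraph{Remarks.} In the construction, the regressors see the candidate signals only during rare bursts. A burst keeps one sign pattern, so it reveals one bit. Its squared amplitude at age $s$ is proportional to $w_s$, a decay that D2 tolerates because $N_t$ is large only during bursts. One burst per $K\tau$ steps is then enough to give $\Sigma=\varkappa I$.

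For $\theta=1$ the sequence is ergodic. For $\theta<1$ it is a mixture of an ergodic sequence and an independent one, and we use this mixture for the sharp dependence on $\beta$. We claim no lower bound within the narrower class of functional autoregressions that \cite{FJL} also considers.

\subsection{Upper bound}
Basis pursuit is the linear program
\begin{equation}\label{BP}
\min\big\{\|x\|_1:\ \la\phi_t,x\ra=y_{t+1},\ 0\le t<T\big\}.
\end{equation}
It needs none of the problem parameters but, unlike SMD, it stores the observations.

\begin{theorem}\label{th:up}
There is an absolute constant $C$ such that, under D1--D3 and for $\beta\in(0,1)$, if
\begin{equation}\label{Tup}
T\ge CK\,\tau^+(CK,\beta)\ln(nK/\beta),
\end{equation}
then $x_*$ is the unique solution to \eqref{BP} with probability at least $1-\beta$.
\end{theorem}

\paragraph{Remark.} The same sample size recovers a matrix with $\chi$ nonzero columns. Apply \eqref{BP} to an independent Gaussian combination of the output rows, whose support is almost surely the column support. Uniqueness implies that the design is injective on this support, so a linear system gives every row.

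\subsection{Minimax orders}
\begin{corollary}\label{cor}
Let $\varkappa\le1/16$, $64\le K\le\sqrt n$, $0<\beta\le1/16$ and $s_*\ge1$.
\begin{enumerate}
\item[(i)] If $p=2$ and $\beta\ge1/n$, then for every nonincreasing rate $\rho_s$,
\[
K\,\tau(K/16,16\beta)\ln n\ \lesssim\ T^*(\beta)\ \lesssim\ K\,\tau(CK,\beta)\ln n\,\ln\ln K .
\]
\item[(ii)] If $\rho_s=e^{-s/s_*}$, then
\[
T^*(\beta)\asymp s_*K\Big(1+\frac1p\ln\frac K\beta\Big)\ln\frac n\beta .
\]
\item[(iii)] If $\rho_s=(s_*/s)^a$ with $0<a\ne1-1/p$, and $\beta\ge1/n$, then, with constants depending on $a$ and $p$,
\[
T^*(\beta)\asymp s_*\,\beta^{-1/(pa)}K^{\max\{1+1/(pa),\,1/a\}}\ln n .
\]
For $a=1-1/p$, the lower bound is multiplied by $\ln K$. The upper bound is multiplied by $\ln K\ln\ln K$ if $p=2$, and by $\ln^2K$ if $p>2$.
\end{enumerate}
All these bounds also hold for the $\upsilon$-complexity, with $\beta=\upsilon^2/R^2$.
\end{corollary}

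\paragraph{Remarks.} Drop the noise terms in \cite[Corollary 4.1]{FJL} and take a feasible set of diameter of order $R$. The bound for SMD-SR is then of order
\[
K\ln n\sum_{k=0}^{\lceil\log_2(1/\beta)\rceil}\min\Big\{s\ge2:\ \rho_s\le\frac{c\,2^{-k/2}}{K\sqrt{\ln n}}\Big\},
\]
which gives the middle column of the table.

For $p=2$ and $\beta\le1/n$, statement (ii) reads $T^*(\beta)\asymp s_*K\ln^2(1/\beta)$. For large $T$, the logarithm of the minimax relative mean squared error is therefore of order $-\sqrt{T/(s_*K)}$. The nearly linear convergence of the preliminary phase of SMD-SR cannot be made linear by any method.

\section{Application: Stages of Multistage Methods}\label{sec:appl}
\subsection{A slow stage of SMD-SR}
By Corollary~\ref{cor}, higher moments of the envelope lower the complexity. The following example shows that a stage of SMD-SR need not benefit from them. Started at $x_0=0$, its first stage is the recursion
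\begin{equation}\label{smd}
x_{t+1}=\mathop{\rm argmin}_{x\in\mathsf X}\Big\{\big\la\gamma_t\la\phi_t,x_t-x_*\ra\phi_t-\nabla\vartheta(x_t),x\big\ra+\vartheta(x)\Big\},
\quad \vartheta(x)=\frac{c_n}2\|x\|_q^2,
\end{equation}
with a normalization $c_n\ge1$ and stepsizes $\gamma_t\le1/2$. The stage must return an average $\bar x$ of the iterates with $\bE\|\bar x-x_*\|_2^2\le R^2/(16\chi)$; see the proof of \cite[Proposition 3.5]{FJL}.

\begin{proposition}\label{pr:smd}
Let $256<\chi\le n$, $R>0$, and $m=1+\#\{s\ge1:\rho_s\ge\chi^{-1/2}\}$. There is an instance of D1--D3 with $\Sigma=I/8$, $N_t=1$ and $\|x_*\|_1=R$ for which the following holds. Let $\mathsf X$ be closed, convex, and contain the $\ell_1$-ball of radius $R$ centered at $0$. For any stepsizes $\gamma_t\in[0,4c_n]$, possibly data-dependent, and $T\le\chi m/128$, every convex combination $\bar x$ of $x_0,\dots,x_T$ satisfies $\|\bar x-x_*\|_2^2\ge R^2/(5\chi)$.
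\end{proposition}

For $\rho_s=s^{-a}$ with $a>1$, the stage thus needs order $\chi^{1+1/(2a)}$ steps. At fixed confidence, basis pursuit needs $O(\chi\ln n)$ observations on the whole class with $p=\infty$ and $\varkappa=1/8$. The proposition concerns one run of SMD and does not exclude other restart schemes.

\subsection{A stage with noisy observations}\label{sec:noise}
Suppose that in \eqref{model} $\zeta_{t+1}$ is $\F_{t+1}$-measurable, $\bE_t\zeta_{t+1}=0$ and $\bE_t\zeta_{t+1}^2\le\sigma_*^2$. Let $x_0$ be deterministic and $\chi$-sparse, with $\|x_0-x_*\|_2\le r$. Let $\tilde x$ solve
\[
\min\Big\{\frac1T\sum_{t<T}(y_{t+1}-\la\phi_t,x\ra)^2+\lambda\|x-x_0\|_2^2:\ \|x-x_0\|_1\le\sqrt{2\chi}\,r\Big\},
\]
and let $\hat x$ keep the $\chi$ entries of $\tilde x$ of largest magnitude.

\begin{proposition}\label{pr:noise}
There are absolute constants $c,C$ such that, under D1--D3, if $\lambda=c\varkappa$, $\beta\in(0,1)$ and
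\[
T\ge CK\,\tau^+(CK,\beta)\ln\frac{nK}\beta+C\,\frac{\sigma_*^2\chi\ln n}{\beta\varkappa^2r^2},
\]
then $\|\hat x-x_*\|_2\le r/2$ with probability at least $1-\beta$.
\end{proposition}

The noise adds a term that is free of $\rho_s$. The last statement of Theorem~\ref{th:low}, with $x_0=0$, shows that the first term is sharp to the same extent as in Corollary~\ref{cor}. We make no optimality claim for the second.

\appendix
\section{Proofs for Section~\ref{sec:main}}
We use the following form of the uniform convexity and smoothness of $\ell_q$-norms \cite{BCL}. For $1<q\le2$ and $f=\|\cdot\|_q^2$,
\begin{equation}\label{bcl}
f(z+\delta)\ge f(z)+\la\nabla f(z),\delta\ra+(q-1)f(\delta),
\end{equation}
and the reverse inequality holds for exponents in $[2,\infty)$. With our $q$ and $q_*$, $\|z\|_1\le e\|z\|_q$ and $\|z\|_{q_*}\le e\|z\|_\infty$.

\begin{lemma}\label{lem:tau}
One has $m_l\le4^l\tau$,
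\[
\tau/4\le\sum_{l\ge1}4^{-l}m_l\le4\tau/3,\qquad 1\le\tau\le\tau^+\le\bar\tau\lesssim\tau\ln(2K).
\]
Each of $\tau,\bar\tau,\tau^+$ is nondecreasing in $K$, and for $C\ge1$ its value at $(K,\beta/C)$ is at most its value at $(CK,\beta)$.
\end{lemma}
\begin{proof}
The bound on $m_l$ is immediate. For $w\in(0,1]$, consider the indices $l\ge1$ with $4^{-l}\le w$. The sum of $4^{-l}$ over them lies in $[w/4,4w/3]$; taking $w=w_s$ and summing over $s$ gives the first displayed bound. The sum of $2^{-l}$ over them is at least $\sqrt w$, so the triangle inequality in $\ell_2$ gives $\tau\le\bar\tau$. The sequence $m_l$ is constant once $4^l\ge K$, so the Cauchy--Schwarz inequality gives $\bar\tau\lesssim\tau\ln(2K)$. Finally, $\tau(1+\ln(\bar\tau/\tau))$ is nondecreasing in both arguments on $\{\tau\le\bar\tau\}$. Hence it lies in $[\tau,\bar\tau]$, and all three quantities are nondecreasing functions of the sequence $(w_s)$.
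\end{proof}

\subsection{Proof of Theorem~\ref{th:low}}
\paragraph{1$^o$. The regressors.} Evaluate $w_s$ and $\tau$ at $(K/16,\theta)$, and put $\eta=16\theta/K$ and $\pi=8/(K\tau)\le1/2$. The sequence $w_s$ is nonincreasing. Its support is $\{0,\dots,m-1\}$ with $m\le K\tau/16$, so $(1-\pi)^m\ge1/2$. By \eqref{tau}, for $j\ge0$ and $s\ge1$,
\begin{equation}\label{wrho}
w_{j+s}\le w_s^{1-1/p}w_j^{1/p}\le\rho_s\,(w_j/\eta)^{1/p}.
\end{equation}

Choose disjoint sets $G_1,\dots,G_{\lfloor n/\chi\rfloor}$ of $\chi$ coordinates each. Put $U=\sum_i\one_{G_i}\one_{G_i}^\top$ and $\Pi=I-U/\chi$, which is an orthogonal projector. For $t\in\bZ$, take independent Bernoulli$(\pi)$ variables $B_t$, uniform signs $\epsilon_{t,i}$, and uniform vectors $\varepsilon_t\in\{\pm1\}^n$. Define
\[
V_t=\sum_i\epsilon_{t,i}\one_{G_i},\qquad J_t=\min\{j\ge0:B_{t-j}=1\}.
\]
The mean $\bar w=\bE w_{J_t}=\sum_j\pi(1-\pi)^jw_j$ lies in $[4/K,8/K]$, so $b=1/(K\bar w)\le1/4$.

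Toss one more independent coin. With probability $\theta$ (the \emph{slow regime}), put
\[
\psi_t=\sqrt{b\,w_{J_t}}\;V_{t-J_t}\quad\text{for all }t.
\]
Otherwise let the $\psi_t$ be fresh independent vectors with this same marginal law. In both regimes set
\[
\phi_t=\psi_t+\sqrt\varkappa\,\Pi\varepsilon_t .
\]
Let $\F_t$ be generated by the coin and all variables with time index at most $t$. The sequence is stationary, and $\|\phi_t\|_\infty\le\frac12+2\sqrt\varkappa\le1$. In each regime, $\bE[\phi_t\phi_t^\top]=U/K+\varkappa\Pi=\varkappa I$.

\paragraph{2$^o$. Forgetting.} Outside the slow regime the left-hand side in D2 vanishes. In the slow regime, the event that some $B_i=1$ with $t<i\le t+s$ contributes a deterministic matrix to $\bE_t[\psi_{t+s}\psi_{t+s}^\top]$. Subtracting the mean, we get
\[
\bE_t[\phi_{t+s}\phi_{t+s}^\top]-\varkappa I=b(1-\pi)^s\Big(w_{J_t+s}V_{t-J_t}V_{t-J_t}^\top-\bE[w_{J_t+s}]\,U\Big).
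\]
Put $\nu_t=(w_{J_t}/\eta)^{1/p}$. By \eqref{wrho}, the inequality in D2 holds with
\[
N_t=\tfrac14\one\{\text{slow}\}\,(\nu_t+\bE\nu_t),\qquad \|N_t\|_{L^p}\le\tfrac12(\theta\bar w/\eta)^{1/p}\le1 .
\]

\paragraph{3$^o$. Information.} Let $x^{(i)}=(R/\chi)\one_{G_i}$ and $d=\lfloor\log_2(n/\chi)\rfloor\ge1$. There are at least $2^d$ such vectors, at mutual $\ell_1$-distance $2R$. Since $\Pi x^{(i)}=0$, in the slow regime the observation under $x^{(i)}$ is $R\sqrt{bw_{J_t}}\,\epsilon_{t-J_t,i}$.

Put $k=\sum_{t=0}^{T-1}B_t$. Let $\mathcal E$ be the event that the regime is slow, $B_{-m}=\dots=B_{-1}=0$, and $k<d$. Fix all the variables above and the random seed of the estimate. On $\mathcal E$, the observations depend on $i$ through $k$ signs only, so $\hat x$ takes at most $2^{d-1}$ values as $i$ varies. Each value is at distance less than $R$ from at most one candidate. Hence the error is at least $R$ for at least half of the indices $i$. Averaging, for some $i$ this happens with probability at least
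\[
\tfrac12\Prob(\mathcal E)\ge\tfrac\theta4\,\Prob(k<d).
\]
Condition \eqref{Tlow} says that $2\pi T\le\max\{d,\log_2(\theta/(8\beta))\}$. If $2\pi T\le d$, Markov's inequality gives $\Prob(k<d)\ge1/2\ge8\beta/\theta$. Otherwise $\Prob(k=0)\ge4^{-\pi T}\ge8\beta/\theta$. This proves the first statement. The second follows in the same way, since the mutual $\ell_2$-distance is $2R/\sqrt{2\chi}$.\qed

\subsection{Proof of Theorem~\ref{th:up}}
The proof rests on two lemmas. The first says that a slowly moving direction cannot stay nearly orthogonal to the regressors for long. The second produces such a direction from any convex set on which the design degenerates.

Fix an integer $L\ge1$ and $\beta'\in(0,1]$. Put $\Lambda=4^L$, $\eta=\beta'/\Lambda$ and $\lambda_l=4^{-l}$. In this subsection $m_l,\tau,\bar\tau,\tau^+$ are evaluated at $(\Lambda,\beta')$ unless arguments are shown, and $m_0=0$. We use the norm
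\[
|z|=\big(\Lambda\|z\|_\Sigma^2+\|z\|_1^2\big)^{1/2}.
\]

\begin{lemma}\label{lem:chain}
Assume D1 and D2. Let $t_0\ge0$ and $W\ge m_L$ be integers, and let $\{u_t,t\in\bZ\}$ be adapted and vanish outside $[t_0,t_0+W)$. Suppose that, almost surely, each nonzero $u_t$ satisfies $|u_t|=1$ and $\|u_t\|_1^2\le1/3$, and that
\begin{equation}\label{slow}
\sum_{t\ge t_0}\la\phi_t,u_t\ra^2\le\tau^+,\qquad \sum_{t\in\bZ}|u_t-u_{t-j}|^2\le3j\quad\text{for all }j\ge0 .
\end{equation}
Then, for an absolute constant $C_1\ge1$,
\[
\bE_{t_0}\#\{t:u_t\ne0\}\le C_1\Lambda(\tau^++\cN),\qquad \cN=\eta\sum_{t=t_0}^{t_0+2W-1}\bE_{t_0}N_t^p,
\]
where $\cN=0$ if $p=\infty$.
\end{lemma}

\paragraph{Proof.} Shift time so that $t_0=0$, and write $\bE$ for $\bE_0$. For $1\le l\le L$ we have $h_{m_l}<\lambda_l$, so $\rho_{m_l}\le\lambda_l(\eta/\lambda_l)^{1/p}$. Put $X_{l,t}=(\eta/\lambda_l)^{1/p}N_t$ for $t\ge0$, and $X_{l,t}=0$ for $t<0$. By D2, for $t\ge0$ and bounded $\F_t$-measurable $z$,
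\begin{align}
\big|\bE_t\la\phi_{t+m_l},z\ra^2-\|z\|_\Sigma^2\big|&\le\lambda_lX_{l,t}\|z\|_1^2,\label{two}\\
\bE_t\la\phi_{t+m_l},z\ra^2&\le\max\{\Lambda^{-1},\lambda_lX_{l,t}\}\,|z|^2.\label{one}
\end{align}
Let $g_t$ be the indicator that $X_{l,t-m_l}\le1$ for all $1\le l\le L$. Define the finite quantities
\[
A_l=\Big(\bE\sum_{t\ge0}g_t\la\phi_t,u_{t-m_l}\ra^2\Big)^{1/2},\quad 0\le l\le L,\qquad A=\max_lA_l .
\]

\paragraph{1$^o$. A lower bound on $A_L$.} Put $e_{l,t}=\lambda_lX_{l,t}\one\{X_{l,t}>1\}$. For $p=\infty$ these vanish. For finite $p$, $X_{l,t}>1$ means $\lambda_l<\eta N_t^p$. Since $4^{-(1-1/p)}\le1/2$,
\begin{equation}\label{exc}
\sum_{l=1}^Le_{l,t}\le\eta^{1/p}N_t\sum_{l:\,\lambda_l<\eta N_t^p}\lambda_l^{1-1/p}\le2\eta N_t^p .
\end{equation}
Let $m_L\le t<m_L+W$ and $u=u_{t-m_L}$. If $u\ne0$, then $\Lambda\|u\|_\Sigma^2-\|u\|_1^2\ge1/3$. So \eqref{two} with $l=L$ gives
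\[
\bE\la\phi_t,u\ra^2\ge\frac{\bE\one\{u\ne0\}}{3\Lambda}-\bE e_{L,t-m_L}.
\]
The vector $u$ is $\F_{t-m_l}$-measurable for every $l\le L$. So \eqref{one} gives
\[
\bE(1-g_t)\la\phi_t,u\ra^2\le\sum_{l=1}^L\bE\,\one\{X_{l,t-m_l}>1\}\la\phi_t,u\ra^2\le\sum_{l=1}^L\bE e_{l,t-m_l}.
\]
All indices $t-m_l$ here lie in $[0,2W)$. Subtracting, summing over $t$ and using \eqref{exc}, we obtain
\[
\bE\#\{t:u_t\ne0\}\le3\Lambda(A_L^2+4\cN).
\]
It remains to prove that $A^2\lesssim\tau^++\cN$.

\paragraph{2$^o$. Consecutive lags.} Fix $0\le l<L$ and put $\delta_t=u_{t-m_l}-u_{t-m_{l+1}}$. This vector vanishes unless $0\le t-m_l<2W$, and it is then $\F_{t-m_l}$-measurable. By \eqref{slow}, $\sum_t|\delta_t|^2\le3m_{l+1}$. Moreover,
\[
\bE g_t\la\phi_t,\delta_t\ra^2\le\lambda_l\,\bE|\delta_t|^2 .
\]
For $l=0$ this follows from D1. For $l\ge1$ it follows from \eqref{one} and $g_t\le\one\{X_{l,t-m_l}\le1\}$. Minkowski's inequality now gives
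\begin{equation}\label{mink}
A_{l+1}\le A_l+\sqrt{3\lambda_lm_{l+1}} .
\end{equation}
Since $A_0^2\le\tau^+$, we get $A\le\sqrt{\tau^+}+2\sqrt{3\bar\tau}$. This settles the case $p>2$.

\paragraph{3$^o$. The case $p=2$.} By \eqref{mink} and $m_1\le4\tau$, $A_1^2\lesssim\tau^+$. For $1\le l<L$, the inequality $x^2-y^2\le2|x||x-y|$ gives
\begin{equation}\label{cross}
A_{l+1}^2-A_l^2\le2\,\bE\sum_tg_t\,|\la\phi_t,\delta_t\ra|\,|\la\phi_t,u_{t-m_{l+1}}\ra| .
\end{equation}
Put $\epsilon=\tau/\bar\tau\le1$ and $\mu_l=\max\{\epsilon\lambda_l,\Lambda^{-1}\}$. We split the sum in \eqref{cross} in two.

Consider first the terms with $\lambda_lX_{l,t-m_l}\le\mu_l$. By the Cauchy--Schwarz inequality and \eqref{one}, their expected sum is at most $A\sqrt{3\mu_lm_{l+1}}$. Using $m_l\le4^l\tau$, we have
\[
\sum_{l=1}^{L-1}\sqrt{\mu_lm_{l+1}}\le2\sqrt{\epsilon\bar\tau}+\sqrt\tau\sum_{l=2}^L2^{l-L}\le4\sqrt\tau .
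\]

The other terms vanish outside the $\F_{t-m_l}$-measurable event $\{\mu_l<\lambda_lX_{l,t-m_l}\le\lambda_l\}$. On this event, the conditional Cauchy--Schwarz inequality and \eqref{one} give
\[
\bE_{t-m_l}\big[|\la\phi_t,\delta_t\ra|\,|\la\phi_t,u_{t-m_{l+1}}\ra|\big]\le\lambda_lX_{l,t-m_l}|\delta_t|=\sqrt{\lambda_l\eta}\,N_{t-m_l}|\delta_t| .
\]
Their expected sum is thus at most $\sqrt{3\lambda_lm_{l+1}\cN_l}$, where
\[
\cN_l=\eta\sum_{t=0}^{2W-1}\bE\big[N_t^2\one\{\epsilon<X_{l,t}\le1\}\big].
\]
Since $X_{l+1,t}=2X_{l,t}$, for each $t$ at most $1+\log_2(1/\epsilon)$ of these indicators are nonzero. Also $\sum_l3\lambda_lm_{l+1}\le16\tau$ by Lemma~\ref{lem:tau}. Hence
\[
\sum_{l=1}^{L-1}\sqrt{3\lambda_lm_{l+1}\cN_l}\le4\sqrt{\tau(1+\log_2(1/\epsilon))\,\cN}\lesssim\sqrt{\tau^+\cN}.
\]
Summing \eqref{cross} gives $A^2\lesssim\tau^++A\sqrt\tau+\sqrt{\tau^+\cN}$, and so $A^2\lesssim\tau^++\cN$.\qed

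\begin{lemma}\label{lem:conv}
Assume D1 and D2. Let $K\ge1$ be arbitrary, $\beta\in(0,1)$, and let $S$ be a set of coordinates such that $\|z_S\|_1^2\le K\|z\|_\Sigma^2$ for all $z\in\bR^n$. Let $D$ be a deterministic convex compact set on which
\[
\|z_S\|_\infty\le1,\qquad\|z_{S^c}\|_1\le1\le K\|z\|_\Sigma^2 .
\]
There are absolute constants $C,c_0$ such that, under \eqref{Tup}, with probability at least $1-\beta/3$,
\[
\frac1T\sum_{t<T}\la\phi_t,z\ra^2\ge\frac{c_0}K\quad\text{for all }z\in D.
\]
\end{lemma}

\paragraph{Proof.} Choose $\Lambda=4^L\in[8K,32K)$ and $\beta'=\beta/(48C_1)$. Put $W=\lceil4C_1\Lambda\tau^+\rceil\ge m_L$ and $M=\lfloor T/W\rfloor$. For large $C$, Lemma~\ref{lem:tau} gives $\tau^+\le\tau^+(CK,\beta)$. So we can make $M/\ln(nK/\beta)$ exceed any given absolute constant by increasing $C$.

\paragraph{1$^o$. A slowly moving direction.} Define
\[
\Omega(z)=\Lambda\|z\|_\Sigma^2+e^2\ln n\,\|z_{S^c}\|_q^2,\qquad Q_t(z)=\frac1{\tau^+}\sum_{i=0}^t\la\phi_i,z\ra^2 .
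\]
By \eqref{bcl} and $\|\delta\|_1^2\le2K\|\delta\|_\Sigma^2+2\|\delta_{S^c}\|_1^2$,
\[
\Omega(z+\delta)-\Omega(z)-\la\nabla\Omega(z),\delta\ra\ge\Lambda\|\delta\|_\Sigma^2+\|\delta_{S^c}\|_1^2\ge\tfrac12|\delta|^2 .
\]
The sets $D_t=\{z\in D:Q_t(z)\le M/64\}$ are convex, compact and decreasing. While $D_t\ne\emptyset$, let $z_t$ be the unique minimizer of $\Omega+Q_t$ on $D_t$, let $v_t$ be the minimum, and put $u_t=z_t/|z_t|$. These are $\F_t$-measurable. On $D$ we have $\|z\|_1^2\le4K\|z\|_\Sigma^2\le\frac\Lambda2\|z\|_\Sigma^2$, so $\|u_t\|_1^2\le1/3$.

If $t<t'$ and $D_{t'}\ne\emptyset$, then $z_{t'}\in D_t$, and the optimality of $z_t$ gives
\[
v_{t'}-v_t\ge\tfrac12|z_{t'}-z_t|^2+\la\phi_{t'},z_{t'}\ra^2/\tau^+ .
\]
Put $H=e^2\ln n+M/64$. Then $\max\{1,v_t-H\}\le\Lambda\|z_t\|_\Sigma^2\le\min\{|z_t|^2,\Lambda n^2\}$. Introduce the nondecreasing potential
\[
P_t=8\int_0^{v_t}\frac{dx}{\max\{1,x-H\}} .
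\]
Since $|u_{t'}-u_t|\le2|z_{t'}-z_t|/|z_{t'}|$, we obtain
\begin{equation}\label{pot}
P_{t'}-P_t\ge\frac{8(v_{t'}-v_t)}{|z_{t'}|^2}\ge|u_{t'}-u_t|^2+\frac8{\tau^+}\la\phi_{t'},u_{t'}\ra^2 .
\end{equation}
Furthermore, for large $C$,
\begin{equation}\label{range}
0\le P_t\le8\big(H+1+\ln(\Lambda n^2)\big)\le M/4 .
\end{equation}

\paragraph{2$^o$. One window.} Fix $0\le k<M$. Let $\tilde u_t=u_t$ if $kW\le t<(k+1)W$, $D_t\ne\emptyset$ and $P_t-P_{kW}\le1$. Let $\tilde u_t=0$ otherwise. This sequence is adapted, and it is nonzero on an initial segment of the window.

We check \eqref{slow}. The first nonzero term of $\sum_t\la\phi_t,\tilde u_t\ra^2$ is at most $1/3$, and by \eqref{pot} the others add up to at most $\tau^+/8$. So the sum is at most $\tau^+$. In $\sum_t|\tilde u_t-\tilde u_{t-j}|^2$, at most $2j$ terms involve exactly one nonzero vector, and each equals $1$. By \eqref{pot}, the remaining terms add up to at most $1$ in each residue class modulo $j$.

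Let $I_k$ be the indicator that $\tilde u_t\ne0$ throughout the window. It is $\F_{(k+1)W}$-measurable. Lemma~\ref{lem:chain} gives
\[
\bE_{kW}I_k\le\tfrac14+Y_k,\qquad Y_k=C_1\Lambda\cN/W\ge0,\qquad \bE Y_k\le2C_1\Lambda\eta=\beta/24,
\]
where $\cN$ is computed with $t_0=kW$.

\paragraph{3$^o$. All windows.} By Markov's inequality, $\sum_kY_k<M/4$ outside an event of probability $\beta/6$. By Azuma's inequality, $\sum_k(I_k-\bE_{kW}I_k)<M/4$ outside an event of probability $e^{-M/32}\le\beta/6$. Thus $\sum_kI_k<3M/4$ with probability at least $1-\beta/3$.

If $D_{T-1}\ne\emptyset$, the potential increases by more than $1$ in each window with $I_k=0$, and \eqref{range} forces $\sum_kI_k\ge3M/4$. So $D_{T-1}=\emptyset$ with probability at least $1-\beta/3$. On this event, $\sum_{t<T}\la\phi_t,z\ra^2>M\tau^+/64\gtrsim T/K$ for all $z\in D$.\qed

\paragraph{Proof of the theorem.} The case $x_*=0$ is trivial. Otherwise let $S$ be the support of $x_*$. Then $\|z_S\|_1^2\le\chi\|z\|_2^2\le K\|z\|_\Sigma^2$ for all $z$. For $\sigma\in\{\pm1\}^S$, the set
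\[
D^\sigma=\{z:\ \la\sigma,z_S\ra=1,\ \|z_S\|_\infty\le1,\ \|z_{S^c}\|_1\le1\}
\]
satisfies the hypotheses of Lemma~\ref{lem:conv}. Let $\mathcal A_\sigma$ be the event that some point of $D^\sigma$ is orthogonal to $\phi_0,\dots,\phi_{T-1}$. Then $\Prob(\mathcal A_\sigma)\le\beta/3$.

Suppose that $x_*$ is not the unique solution to \eqref{BP}. Then some $z\ne0$ orthogonal to these regressors has $\|x_*+z\|_1\le\|x_*\|_1$. Hence $\|z_{S^c}\|_1\le\la\sigma_*,z_S\ra$, where $\sigma_*=-\mathrm{sign}(x_*)_S$. If also $\|z_S\|_\infty\le\la\sigma_*,z_S\ra$, then $z/\la\sigma_*,z_S\ra\in D^{\sigma_*}$, and $\mathcal A_{\sigma_*}$ occurs.

Otherwise $\|z_S\|_\infty>\|z_{S^c}\|_1$. Flipping the sign of $\sigma$ at a largest entry of $z_S$ changes $\la\sigma,z_S\ra$ by $2\|z_S\|_\infty$. So at least half of all $\sigma$ have $|\la\sigma,z_S\ra|\ge\|z_S\|_\infty$, and for each of them $z/\la\sigma,z_S\ra\in D^\sigma$. In both cases
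\[
\one_{\mathcal A_{\sigma_*}}+2\cdot2^{-|S|}\sum_\sigma\one_{\mathcal A_\sigma}\ge1 .
\]
The left-hand side has expectation at most $\beta$.\qed

\subsection{Proof of Corollary~\ref{cor}}
Since $\chi\le K\le\sqrt n$, we have $\lfloor\log_2(n/\chi)\rfloor\asymp\ln n$ and $\ln(nK/\beta)\asymp\ln(n/\beta)$. Statement (i) follows from Theorem~\ref{th:low} with $\theta=16\beta$, Theorem~\ref{th:up} and Lemma~\ref{lem:tau}.

For the other statements, take any arguments $K'\ge4$ and $\beta'\le1$ in \eqref{tau}. Then
\[
m_l=1+\#\big\{s\ge1:\ \rho_s\ge\min\{4^l,K'\}^{-(1-1/p)}(\beta'/K')^{1/p}\big\}.
\]

In case (ii), $m_1\asymp s_*(1+p^{-1}\ln(K'/\beta'))$ and $m_l\lesssim l\,m_1$. Hence $\tau\asymp\tau^+\asymp\bar\tau\asymp m_1$, which gives the upper bound. For the lower bound take $\theta=\sqrt{16\beta}$. Then $\ln(K/(16\theta))\asymp\ln(K/\beta)$ and $\log_2(\theta/(8\beta))\asymp\ln(1/\beta)$.

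In case (iii), put $b=1-(1-1/p)/a$ and $Z=s_*(K'/\beta')^{1/(pa)}$. Then $4^{-l}m_l\asymp Z4^{-lb}$ while $4^l\le K'$. Afterwards $m_l$ is constant and comparable to its preceding value. For $b\ne0$ the sums are geometric, so $\tau\asymp\bar\tau\asymp Z\max\{1,(K')^{-b}\}$. For $b=0$, $\tau\asymp Z\ln K'$ and $\bar\tau\asymp Z\ln^2K'$. Take $\theta=16\beta$ and note that $1+1/(pa)-b=1/a$.

Finally, let $\beta=\upsilon^2/R^2$. Under \eqref{Tlow}, the worst mean squared error is at least $2\beta R^2>\upsilon^2$. Conversely, any solution to \eqref{BP} is within $\ell_1$-distance $2R$ of $x_*$, so it suffices to apply Theorem~\ref{th:up} with $\beta/4$.\qed

\section{Proofs for Section~\ref{sec:appl}}
\subsection{Proof of Proposition~\ref{pr:smd}}
The mechanism is the familiar zigzag of alternating projections between two nearly parallel lines.

\paragraph{1$^o$. The instance.} By homogeneity we may take $R=2$. Put $k=\chi-1$, $\alpha=k^{-1/2}\le1/16$, $G=\{1,\dots,k\}$, and $x_*=\one_G/k+e_\chi$, where $e_\chi$ is a coordinate vector. Let $\Pi$ project onto the orthogonal complement of $\one_G$ and $e_\chi$. Split time into blocks of length $m$, give the blocks independent uniform signs, and let $\sigma_t$ be the sign of the block containing $t$. At each time, an independent fair coin selects
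\[
\phi_t=\tfrac12\Pi\varepsilon_t\qquad\text{or}\qquad\phi_t=\tfrac12(\alpha\sigma_t\one_G+e_\chi),
\]
with $\varepsilon_t$ independent and uniform on $\{\pm1\}^n$. Let $\F_t$ be generated by these variables up to time $t$. Then D1 holds. The matrix $\bE_t[\phi_{t+s}\phi_{t+s}^\top]-I/8$ vanishes unless $t$ and $t+s$ lie in one block. In that case $s<m$, and its entries are at most $\alpha/8\le\chi^{-1/2}\le\rho_s$ in magnitude. So D2 holds with $N_t=1$.

\paragraph{2$^o$. The iterates.} We show by induction that for $t\le T$
\begin{equation}\label{ind}
\nabla\vartheta(x_t)/c_n=a_t\one_G+b_te_\chi,\qquad 0\le b_t\le1+2\alpha,\qquad|a_t|\le b_t/8,
\end{equation}
and that each step of \eqref{smd} coincides with the unconstrained step. Initially $a_0=b_0=0$.

The inverse of $\nabla\vartheta/c_n$ is the gradient of $\frac12\|\cdot\|_{q_*}^2$. So under \eqref{ind}, $x_t=u_t\one_G/k+z_te_\chi$ for scalars $u_t,z_t$. With $\mu=|a_t|/b_t$ (and $\mu=0$ if $b_t=0$),
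\[
z_t=b_t(1+k\mu^{q_*})^{-(q_*-2)/q_*},\qquad|u_t|=k\mu^{q_*-1}z_t .
\]
Since $k\mu^{q_*-1}\le k8^{-\ln n}\le1/n$, we get
\begin{equation}\label{small}
|u_t|\le2/n,\qquad|z_t-b_t|\le2/n,\qquad\|x_t\|_1\le2 .
\end{equation}

A regressor of the first kind is orthogonal to $x_t-x_*$ and causes no move. For one of the second kind, the unconstrained step is
\[
b_{t+1}=b_t-\frac{\gamma_t}{4c_n}\big[z_t-1+\alpha\sigma_t(u_t-1)\big],\qquad a_{t+1}-a_t=\alpha\sigma_t(b_{t+1}-b_t).
\]
By \eqref{small}, the bracket is within $2\alpha$ of $b_t-1$. Hence $b_{t+1}$ is a convex combination of $b_t$ and a point of $[1-2\alpha,1+2\alpha]$. The sequence $b_t$ is therefore nondecreasing until it enters this interval, and it then stays there.

If $b_{t+1}<1-2\alpha$, monotonicity gives $|a_{t+1}|\le\alpha b_{t+1}$. Otherwise $b_{t+1}\ge7/8$. The increments of $a_t$ telescope within each block, and at most $T/m+1\le7k/512$ blocks are met. So
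\[
|a_{t+1}|\le\alpha\Big(b_{t+1}+4\alpha\cdot\frac{7k}{512}\Big)\le\frac{b_{t+1}}{16}+\frac7{128}\le\frac{b_{t+1}}8 .
\]
The unconstrained step thus satisfies \eqref{ind}. By \eqref{small} it lies in $\mathsf X$, which completes the induction.

Finally, \eqref{small} gives $\|\bar x_G\|_1\le2/n$. Hence $\|\bar x-x_*\|_2^2\ge(1-2/n)^2/k\ge4/(5\chi)$.\qed

\subsection{Proof of Proposition~\ref{pr:noise}}
Put $z=\tilde x-x_*$, $v=x_0-x_*$, $b=\sqrt{8\chi}\,r$, $\xi=\frac1T\sum_{t<T}\zeta_{t+1}\phi_t$, and $Q(z)=\frac1T\sum_{t<T}\la\phi_t,z\ra^2$. Since $x_*$ is feasible, $\|z\|_1\le b$, and the optimality condition gives
\begin{equation}\label{opt}
Q(z)+\lambda\|z\|_2^2\le\la\xi,z\ra+\lambda\la v,z\ra .
\end{equation}
The set $D=\{z':\|z'\|_1\le1,\ \la v,z'\ra\ge r^2/(32b)\}$ satisfies the hypotheses of Lemma~\ref{lem:conv} with $S=\emptyset$ and $2^{13}K$ in place of $K$. We work on the event of that lemma and take $\lambda=c_0\varkappa/32$. If $\mu=32\la v,z\ra/r^2\ge1$, then $z/(\mu b)\in D$, so
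\[
Q(z)\ge\frac{c_0\mu^2b^2}{2^{13}K}\ge\lambda\la v,z\ra .
\]
If $\mu<1$, then $\la v,z\ra<r^2/32$. In both cases \eqref{opt} gives
\[
\|z\|_2^2\le r^2/32+b\|\xi\|_\infty/\lambda .
\]
Applying the reverse of \eqref{bcl}, with exponent $q_*$, to the partial sums of the martingale $T\xi$ gives $\bE\|\xi\|_\infty^2\le e^2\sigma_*^2(\ln n)/T$. For large $C$, Markov's inequality shows that $b\|\xi\|_\infty/\lambda\le r^2/32$ outside an event of probability $\beta/2$. So $\|z\|_2\le r/4$ with probability at least $1-\beta$. Since $\hat x$ is a best $\chi$-sparse approximation of $\tilde x$, we have $\|\hat x-x_*\|_2\le2\|z\|_2$.\qed

\end{document}
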